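# THE EXACT WORST-CASE CONVERGENCE RATIO OF NLMS FOR IID INPUT ELEMENTS OF BOUNDED KURTOSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast the NLMS algorithm can be guaranteed to converge. The data are noise free, and the input vectors are independent, with $N\ge2$ iid zero-mean elements of kurtosis at most $\gamma$. The classical convergence ratio $1-1/N$ requires symmetric elements. We obtain:

(i) the exact worst-case one-step mean square ratio for every $N$ and $\gamma$, attained by a two-point law;

(ii) the closed form $T=N/[1-(1-1/\gamma)^N]$ for the worst-case time constant, correct to within nine iterations;

(iii) a proof that no gain depending only on the current input vector has a worst-case time constant below $T$, even asymptotically;

(iv) the sharp limit $1.2984\ldots$ on the speed-up over optimally tuned LMS that can be guaranteed from $N$ and the kurtosis alone.

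## INTRODUCTION

The normalized least mean square (NLMS) algorithm [2] is often preferred to LMS because its gain need not be matched to the input power. A basic quantitative comparison of the two is due to Hsia [1]. He considered independent input vectors with $N$ independent and identically distributed (iid) zero-mean elements of kurtosis $\gamma$. He found that one optimally tuned step multiplies the mean square parameter error by $1-1/(N+\gamma-1)$ for LMS and by $1-1/N$ for NLMS.

The first value is exact. The second comes from replacing the expectation of a ratio by a ratio of expectations. Taken at face value, it says that NLMS is unaffected by kurtosis and that its advantage over LMS grows without bound with $\gamma$.

Later analyses avoid this approximation by assuming Gaussian inputs [3-5] or a simplified input model [6]. For general inputs, the theory of the randomized Kaczmarz method [7,8] expresses the one-step ratio through the smallest eigenvalue of $E[xx^T/\|x\|^2]$. That eigenvalue is left to be estimated. Under the assumptions of [1], a direct use of Jensen's inequality returns only the LMS value.

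For iid elements the eigenvalue is governed by the second moment of a self-normalized sum. Giné, Götze and Mason [9] represented such moments by Laplace transforms. Jonsson [10] showed that, for nonvanishing variables, the second moment is smallest exactly in the symmetric case. Two-point laws are known to be extremal in other inequalities for asymmetric sums [11]. We know of no earlier sharp upper bound on this moment in terms of kurtosis.

Our aim is to find the best guarantee that the assumptions of [1] allow. The main result, Theorem 2, identifies the worst input law for every filter length and kurtosis. It also covers regularized NLMS with $\alpha\le1$. We then compare the guarantee with LMS and show that other adjustment gains can improve it by at most nine iterations.

## ALGORITHMS AND INPUT MODEL

The observations are $y_k=x_k^Tw^*$. Throughout, the vectors $x_k\in\mathbb R^N$, $N\ge2$, are independent. Their elements are iid copies of a variable $X$ in the class

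$$\mathcal C(\gamma):\qquad E[X]=0,\quad E[X^2]=1,\quad E[X^4]\le\gamma, \tag{1}$$

where $\gamma\ge1$. Unit variance is only a choice of scale. The initial estimate has finite second moment and is independent of the inputs. We consider updates

$$w_{k+1}=w_k+\beta(x_k)\,x_k\,(y_k-x_k^Tw_k). \tag{2}$$

A *gain rule* is any measurable real function $\beta$ with $E[\beta^2\|x\|^4]<\infty$. LMS has $\beta=\mu$. The normalized algorithms have

$$\beta(x)=\frac{\alpha}{\delta+\|x\|^2}, \tag{3}$$

with no update when $x=0$. The case $\delta=0$ is NLMS, and $\delta>0$ is regularized NLMS.

The error $\varepsilon_k=w_k-w^*$ obeys $\varepsilon_{k+1}=(I-\beta x_kx_k^T)\varepsilon_k$. Therefore

$$E\|\varepsilon_{k+1}\|^2=E\|\varepsilon_k\|^2-E[\varepsilon_k^TB\varepsilon_k],\qquad B=E[(2\beta-\beta^2\|x\|^2)xx^T]. \tag{4}$$

The convergence ratio of [1] is $E\|\varepsilon_{k+1}\|^2/E\|\varepsilon_k\|^2$. Its largest value over all errors $\varepsilon_k$ is

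$$g=1-\lambda_{\min}(B). \tag{5}$$

The *time constant* of a ratio $g<1$ is $1/(1-g)$. For LMS, $B=[2\mu-\mu^2(N+E[X^4]-1)]I$, so the optimal time constant is $N+E[X^4]-1$.

## EXACT CONVERGENCE RATIO

We assume in Theorems 1 and 2 that the gain is (3), with

$$\delta=0,\ 0<\alpha<2\qquad\text{or}\qquad\delta>0,\ 0<\alpha\le1. \tag{6}$$

In either case the function

$$h(t)=[\alpha(2-\alpha)+\alpha^2\delta t]e^{-\delta t}$$

is positive and nonincreasing on $t\ge0$. For independent copies $X_1,X_2$ of $X$, put

$$\varphi(t)=E[e^{-tX^2}],\qquad H(t)=\tfrac12E[(X_1-X_2)^2e^{-t(X_1^2+X_2^2)}]. \tag{7}$$

The following starting point translates the observations of [9,10] to adaptive filters.

**Theorem 1**

(i) The convergence ratio satisfies

$$1-g=\int_0^\infty h(t)H(t)\varphi(t)^{N-2}\,dt. \tag{8}$$

(ii) For NLMS, $g$ is minimized by $\alpha=1$. At this gain $g\ge1-1/N$, with equality if and only if $X$ is symmetric and $P(X=0)=0$.

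Proof: For $S=\|x\|^2>0$,

$$2\beta-\beta^2S=\frac{\alpha(2-\alpha)}{\delta+S}+\frac{\alpha^2\delta}{(\delta+S)^2}=\int_0^\infty h(t)e^{-tS}\,dt. \tag{9}$$

The matrix $B$ has a common diagonal entry $B_{11}$ and a common off-diagonal entry

$$B_{12}=\int_0^\infty h(t)\,\big(E[Xe^{-tX^2}]\big)^2\varphi(t)^{N-2}\,dt\ \ge0.$$

Fubini's theorem applies because $h$ is bounded and $|x(1)x(2)|\le S$. Hence

$$\lambda_{\min}(B)=B_{11}-B_{12}=\tfrac12E[(2\beta-\beta^2S)(x(1)-x(2))^2],$$

which gives (8).

For NLMS, $B$ is proportional to $\alpha(2-\alpha)$. At $\alpha=1$ we have $B_{11}=P(x\ne0)/N$. Also $B_{12}=0$ exactly when $E[Xe^{-tX^2}]$ vanishes identically. By uniqueness of Laplace transforms, this means that $X$ is symmetric. ∎

## THE WORST INPUT LAW

Define $p\le\frac12$ and $q=1-p$ by $pq=1/(\gamma+3)$. Let

$$X^*=\begin{cases}\ \ \sqrt{q/p}&\text{with probability }p,\\-\sqrt{p/q}&\text{with probability }q.\end{cases} \tag{10}$$

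This variable has mean zero, variance one and kurtosis $\gamma$. Let $J$ be binomial with parameters $(N-2,p)$, and put

$$R=(J+1)\frac qp+(N-1-J)\frac pq,\qquad L=E[1/R]. \tag{11}$$

Thus $R$ is distributed as $\gamma+1$ plus the sum of squares of $N-2$ independent copies of $X^*$.

**Theorem 2**

Under (6), for every $N\ge2$ and $\gamma\ge1$, the ratio $g$ is maximized over $\mathcal C(\gamma)$ by $X^*$, and

$$\max_{X\in\mathcal C(\gamma)}g=1-E\left[\frac{\alpha(2-\alpha)}{\delta+R}+\frac{\alpha^2\delta}{(\delta+R)^2}\right]. \tag{12}$$

In particular, the exact worst-case ratio of optimally tuned NLMS is $1-L$.

Proof: Put $z=\gamma+1$. Two unequal values of $X^*$ have squares summing to $z$, so its function $H$ is $e^{-zt}$. By (8) and (9), $X^*$ gives the value in (12). It remains to show that no other law makes (8) smaller. If $\gamma=1$, the class contains only $X^*$. Assume therefore that $z>2$.

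To *tilt* a law by $t$ is to reweight it by $e^{-tx^2}$ and normalize. Let $v$ and $u$ be the variance and second moment of the tilted law. For any law,

$$\frac d{dt}E_t[f(X)]=-\mathrm{Cov}_t(f(X),X^2),\qquad \varphi'=-u\varphi,\qquad H=\varphi^2v. \tag{13}$$

At each $t$ we shall replace the tilted law by a two-point law with the same variance and absolute mean. We then show that postponing this replacement cannot decrease (8).

*Step 1: two-point laws.* Let

$$\mathcal D=\{(v,m):v>0,\ m\ge0,\ 2(v+m^2)<z\}.$$

For $(v,m)\in\mathcal D$ put $u=v+m^2$ and $d=\sqrt{z-2v-m^2}-m$. Then $d>0$ and

$$d^2+2md=z-2u. \tag{14}$$

Define $a>b>0$ by $a-b=d$ and $ab=u+md$. It follows that $a^2+b^2=z$ and $(a+m)(b-m)=v$. Hence there is a law $\pi(v,m)$ on $\{a,-b\}$ with mean $-m$ and variance $v$. The law $\pi(1,0)$ is that of $X^*$.

Tilting $\pi(v,m)$ by $s\ge0$ moves weight from $a$ to $-b$, so the mean stays nonpositive. On these two points $X^2=dX+ab$, so (14) continues to hold for the tilted moments. The tilted law is therefore $\pi(v_s,m_s)$ for some $(v_s,m_s)\in\mathcal D$, with the same $a$, $b$ and $d$.

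Let $\Phi(s)=E[e^{-sX^2}]$ under $\pi(v,m)$. The function $H$ of this law is $ve^{-zs}$. Also $\mathrm{Cov}_s(X,X^2)=dv_s$. Thus (13) gives

$$v_s'=-(z-2u_s)v_s,\qquad m_s'=d\,v_s. \tag{15}$$

Define

$$U(t,v,m)=\int_0^\infty h(t+s)\,v_s\Phi(s)^N\,ds=v\int_0^\infty h(t+s)e^{-zs}\Phi(s)^{N-2}\,ds. \tag{16}$$

The second form shows that $U$ is continuously differentiable, up to and including $m=0$. Successive tilts add, so

$$\Phi(s)^NU(t+s,v_s,m_s)=\int_s^\infty h(t+y)\,v_y\Phi(y)^N\,dy.$$

Differentiating at $s=0$ and using (15), we obtain

$$-NuU+U_t-(z-2u)v\,U_v+d\,v\,U_m=-h(t)v. \tag{17}$$

*Step 2: $U_m\le0$ and $U_v\ge0$.* Take two points of $\mathcal D$ with $v_1\le v_2$ and $m_1\le m_2$. In this step the subscripts 1 and 2 label the two laws. We have $u_1\le u_2$ and $d_1\ge d_2$.

Since $a^2+b^2=z$ and $2ab=z-d^2$, the interval $[b_2^2,a_2^2]$ lies inside $[b_1^2,a_1^2]$. On the latter interval, $y\mapsto e^{-sy}$ lies below its chord $c(y)$, which is affine and nonincreasing. Therefore

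$$\Phi_2(s)\le c(u_2)\le c(u_1)=\Phi_1(s). \tag{18}$$

Taking $v_1=v_2$ in the second form of (16) proves $U_m\le0$.

For the other inequality, put $r=m_s/\sqrt{v_s}$ and change the variable to $\ell=-\log\Phi(s)$. This variable increases from $0$ to $\infty$, with $d\ell/ds=u_s=v_s(1+r^2)$. Hence

$$U=\int_0^\infty\frac{h(t+s(\ell))\,e^{-N\ell}}{1+r(\ell)^2}\,d\ell. \tag{19}$$

Set $\omega=d/\sqrt{v_s}$. Equations (15) and (14) become

$$\frac{dr}{d\ell}=\omega+\frac{r\omega^2}{2(1+r^2)},\qquad 1+\frac{2r}{\omega}+\frac{2(1+r^2)}{\omega^2}=\frac z{d^2}. \tag{20}$$

The second equation determines $\omega>0$ as a smooth function of $r$ and $d$, increasing in $d$. Since $d$ is constant under tilting, $r$ solves a scalar differential equation whose right side increases with the parameter $d$.

Now take $(v_2,m_2)=(\kappa v_1,\sqrt\kappa\,m_1)$ with $\kappa>1$ close to 1. The two laws have the same initial value of $r$, and $d_2\le d_1$. The comparison theorem for scalar differential equations gives $r_2(\ell)\le r_1(\ell)$. By (18), also $s_2(\ell)\le s_1(\ell)$.

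As $h$ is nonincreasing, (19) shows that $U(t,v_2,m_2)\ge U(t,v_1,m_1)$. Letting $\kappa\downarrow1$ yields $vU_v+\frac12mU_m\ge0$. Together with $U_m\le0$, this proves $U_v\ge0$.

*Step 3: an arbitrary law.* Let $X\in\mathcal C(\gamma)$, and put

$$v(t)=\mathrm{Var}_t(X),\qquad m(t)=|E_t[X]|,\qquad u(t)=E_t[X^2].$$

We have $v>0$. Since $u'=-\mathrm{Var}_t(X^2)$, we also have $u\le1<z/2$. Thus $(v(t),m(t))\in\mathcal D$. Let $d=d(t)$ be given by (14). We claim that, for almost every $t>0$,

$$v'\ge-(z-2u)v,\qquad m'\le d\,v. \tag{21}$$

The function $H$ is the Laplace transform of a positive measure, so $\log H$ is convex. Moreover $H(0)=1$ and

$$-H'(0+)=\tfrac12E[(X_1-X_2)^2(X_1^2+X_2^2)]=E[X^4]+1\le z.$$

Hence $H'/H\ge-z$. By (13), $v'/v=H'/H+2u$, which proves the first inequality.

Suppose next that $E_t[X]<0$. Then $m'=\mathrm{Cov}_t(X,X^2)$, and the Cauchy-Schwarz inequality gives $\mathrm{Var}_t(X^2)\ge(m')^2/v$. Therefore

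$$-v'=\mathrm{Var}_t(X^2)+2mm'\ge\frac{(m')^2}{v}+2mm'.$$

Combining this with the first inequality and (14), we get

$$(m'/v)^2+2m\,(m'/v)\le d^2+2md.$$

Since $m\ge0$ and $d>0$, this forces $m'/v\le d$.

If $E_t[X]>0$, apply the same argument to $-X$. If $m(t)=0$ and $m'(t)$ exists, then $m'(t)=0$. The function $m$ is locally Lipschitz on $t>0$, so (21) holds almost everywhere.

*Step 4: integration.* Put

$$W(t)=\varphi(t)^N\,U(t,v(t),m(t)).$$

This function is continuous at $0$ and locally Lipschitz on $t>0$. By Step 2, (21) and (17), almost everywhere

$$W'=\varphi^N\big[-NuU+U_t+v'U_v+m'U_m\big]\ \ge\ -hv\varphi^N=-hH\varphi^{N-2}.$$

By (16), $0\le W(t)\le h(0)H(t)/z$, which tends to zero by dominated convergence. Consequently

$$\int_0^\infty hH\varphi^{N-2}\,dt\ \ge\ W(0)=U(0,1,0).$$

The right side is the value of (8) for $X^*$. ∎

Remark: Step 4 is the verification argument of dynamic programming. At $t=0$, the second inequality in (21) is Pearson's classical bound, $(\text{skewness})^2\le\text{kurtosis}-1$.

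Remark: For NLMS with $\alpha=1$, the trace of $B$ is at most one, and the eigenvalue $1-g$ occurs at least $N-1$ times. The remaining eigenvector is $(1,\dots,1)^T$. Theorem 2 therefore gives the following complement to the lower bound of [10]. For iid variables in $\mathcal C(\gamma)$, with $0/0=0$,

$$E\left[\frac{(X_1+\dots+X_N)^2}{X_1^2+\dots+X_N^2}\right]\le N-N(N-1)L, \tag{22}$$

and $X^*$ attains equality.

## SIMPLIFIED BOUNDS AND COMPARISON WITH LMS

The binomial sum (11) is close to the elementary quantity

$$T=\frac{N}{1-(1-1/\gamma)^N}. \tag{23}$$

We shall also use the ternary variable $X^\circ$. It equals $\pm\sqrt\gamma$ with probability $1/(2\gamma)$ each, and zero otherwise. It belongs to $\mathcal C(\gamma)$.

**Theorem 3**

For every $N\ge2$ and $\gamma\ge1$:

(i) The worst-case time constant of optimally tuned NLMS satisfies

$$T\le 1/L\le T+9. \tag{24}$$

(ii) Among laws of kurtosis exactly $\gamma$, the smallest ratio of the optimal LMS time constant to the optimal NLMS time constant is $(N+\gamma-1)L$. It satisfies

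$$1\le(N+\gamma-1)L\le K,\qquad K=\max_{y>0}\,(1+1/y)(1-e^{-y})=1.2984\ldots \tag{25}$$

The left inequality is strict unless $N=2$ or $\gamma=1$. The constant $K$ is best possible.

Proof: The law of $X^\circ$ is symmetric. At $\alpha=1$ it gives $1-g=P(x\ne0)/N=1/T$. Theorem 2 then yields $L\le1/T$.

For the other half of (24), let $A_i=E[1/((J+1)\cdots(J+i))]$. The standard binomial identity is

$$A_i=\frac{P(\mathrm{Bin}(N-2+i,p)\ge i)}{(N-1)N\cdots(N-2+i)\,p^i}.$$

The numerator is nonincreasing in $i$. Hence $A_2\le A_1/(Np)$ and $A_3\le A_2/((N+1)p)$. Now

$$\frac1{(J+1)^2}=\frac1{(J+1)(J+2)}+\frac1{(J+1)^2(J+2)}.$$

The last term is at most $1/((J+1)(J+2))$, and also at most $3/((J+1)(J+2)(J+3))$. With $\theta=\min\{p,\,3/(N+1)\}$, we obtain

$$E[(J+1)^{-2}]\le\frac{A_1}{Np}\Big(1+\frac\theta p\Big).$$

Write $R=(J+1)(q-p)/(pq)+Np/q$. By the Cauchy-Schwarz inequality,

$$A_1^2\le L\;E\Big[\frac R{(J+1)^2}\Big]\le L\,\frac{A_1}{p}\Big(1+\frac\theta q\Big).$$

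Let $G(n,p)=n/[1-(1-p)^n]$, so that $pA_1=1/G(N-1,p)$. We have shown that

$$1/L\le(1+\theta/q)\,G(N-1,p). \tag{26}$$

The quantity $1/(pG(n,p))$ is the arithmetic mean of $1,q,\dots,q^{n-1}$. Thus $G$ is nondecreasing in $n$. Comparison with the geometric mean gives

$$\partial G/\partial p=-G^2q^{n-1}\ge-1/p^2.$$

So $G(n,p)-1/p$ is nondecreasing in $p$ on $(0,1]$. Comparing with $p=1$ gives $G(N-1,p)\le N-2+1/p$, and hence $\theta G(N-1,p)\le4$.

Next, $1/p=\gamma+3-1/q$, so $p<1/\gamma$. It follows that

$$G(N-1,p)\le G(N,p)\le G(N,1/\gamma)+1/p-\gamma=T+3-1/q.$$

Substitution in (26) gives $1/L\le T+3+3/q\le T+9$.

The first assertion of (ii) follows from Theorem 2, since $X^*$ has kurtosis exactly $\gamma$. As $E[R]=N+\gamma-1$, Jensen's inequality gives the left side of (25). Equality requires $R$ to be constant, that is, $N=2$ or $\gamma=1$.

For $\gamma>1$ put $y=N/(\gamma-1)$. Then $(1-1/\gamma)^N=(1+y/N)^{-N}\ge e^{-y}$, and so

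$$(N+\gamma-1)L\le(N+\gamma-1)/T\le(1+1/y)(1-e^{-y}).$$

By (24), the left side tends to the right side as $N\to\infty$ with $y$ fixed. The maximum occurs at the positive root $y=1.793\ldots$ of $e^y=1+y+y^2$. ∎

Remark: The conclusion of [1] that NLMS is at least as fast as LMS is thus correct. However, the speed-up $1+(\gamma-1)/N$ implied there cannot be guaranteed. The guaranteed speed-up is always below 1.3, and it tends to 1 as $\gamma\to\infty$ with $N$ fixed. For example, take $N=10$ and $p=0.1$, so that $\gamma\approx8.11$. The time constant is 10 according to [1], 14.35 for NLMS with input $X^*$, and 17.11 for LMS.

Remark: For $\gamma>1$, requiring a smooth density does not improve the NLMS guarantee. Take the two-point law of a slightly smaller kurtosis, add a small Gaussian variable, and rescale. The ratio $g$ converges by bounded convergence.

## A LOWER BOUND FOR ALL ADJUSTMENT GAINS

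One might hope that the slowdown affects only the first few steps, or that a better gain rule removes it. The next theorem excludes both possibilities, even when the rule is designed with knowledge of the input law. Put

$$M_k=\sup_{\|\varepsilon_0\|=1}E\|\varepsilon_k\|^2.$$

**Theorem 4**

(i) For NLMS with $\alpha=1$ and every $X\in\mathcal C(\gamma)$,

$$M_k\le\Big(1-\frac1{T+9}\Big)^k.$$

(ii) For every gain rule and every $k\ge1$,

$$M_k\ge\Big(1-\frac1T\Big)^k\ \text{ for }X^\circ,\qquad M_k\ge\Big(1-\frac{N}{(N-1)T}\Big)^k\ \text{ for }X^*. \tag{27}$$

Proof: Part (i) follows from (4) and Theorems 2 and 3.

For (ii) we use a rank argument similar to that of Gower and Richtárik [12]. On symmetric matrices define

$$\mathcal A(Y)=E[(I-\beta xx^T)Y(I-\beta xx^T)].$$

This map preserves the semidefinite order and is self-adjoint for $\langle Y,Z\rangle=\mathrm{tr}(YZ)$. Also $M_k=\|\mathcal A^k(I)\|$, where the norm is the spectral norm.

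Let $\rho$ be the spectral radius of $\mathcal A$, and let $Y$ be a corresponding eigenmatrix with $\|Y\|=1$. Applying $\mathcal A^k$ to $-I\preceq Y\preceq I$ gives $M_k\ge\rho^k$.

For an orthogonal projector $\Pi$ of rank $n$,

$$\langle\Pi,\Pi-\mathcal A(\Pi)\rangle=E\big[2\beta\|\Pi x\|^2-\beta^2\|\Pi x\|^4\big]\le P(\Pi x\ne0). \tag{28}$$

Hence $\rho\ge1-P(\Pi x\ne0)/n$.

For $X^\circ$ take $\Pi=I$, so that $P(\Pi x\ne0)=N/T$. For $X^*$ let $\Pi$ project onto the vectors orthogonal to $(1,\dots,1)^T$. Then $n=N-1$, and $P(\Pi x\ne0)\le1-q^N\le N/T$ because $p<1/\gamma$. ∎

Remark: The ternary input is slow because the whole input vector is sometimes zero. The input $X^*$ never vanishes. It is slow because all its elements often take the same small negative value. Normalization then spends a full step on a direction that has already been learned.

## NONSTATIONARY TRACKING

The same quantity controls the lag error. Consider the noise-free random walk case of the nonstationary model in [1]:

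$$y_k=x_k^Tw_k^*,\qquad w_{k+1}^*=w_k^*+\xi_k. \tag{29}$$

The $\xi_k$ are iid with mean zero and covariance $\sigma_\xi^2I$, where $\sigma_\xi>0$. They are independent of the inputs and of the initial error. Now $\varepsilon_k=w_k-w_k^*$.

**Theorem 5**

For NLMS with $\alpha=1$ and every $X\in\mathcal C(\gamma)$,

$$\limsup_{k\to\infty}E\|\varepsilon_k\|^2\le N(T+9)\sigma_\xi^2.$$

For every gain rule, $\liminf_kE\|\varepsilon_k\|^2$ is at least $NT\sigma_\xi^2$ with input $X^\circ$. It is at least $(N-1)^2T\sigma_\xi^2/N$ with input $X^*$.

Proof: The upper bound follows from (24) and

$$E\|\varepsilon_{k+1}\|^2\le(1-L)E\|\varepsilon_k\|^2+N\sigma_\xi^2.$$

For any gain rule,

$$E\|\varepsilon_k\|^2\ge\sigma_\xi^2\sum_{i<k}\mathrm{tr}\,\mathcal A^i(I).$$

If $\rho\ge1$, the sum diverges, since $\mathrm{tr}\,\mathcal A^i(I)\ge\rho^i$. Otherwise the Cauchy-Schwarz inequality and (28) bound its limit from below:

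$$\langle I,(\mathrm{Id}-\mathcal A)^{-1}I\rangle\ge\frac{\langle I,\Pi\rangle^2}{\langle\Pi,\Pi-\mathcal A(\Pi)\rangle}\ge\frac{n^2}{P(\Pi x\ne0)}.$$

Insert the two projectors used in Theorem 4. ∎

## CONCLUSION

For noise-free data and independent input vectors with iid zero-mean elements, the best one-step NLMS guarantee in terms of filter length and kurtosis is $1-L$. A two-point input attains it. The time constant $1/L$ is within nine iterations of the best worst-case value for any gain that depends only on the current input, whether convergence is measured over one step or asymptotically. The guaranteed speed-up over LMS is less than 30 percent. The exact worst-case asymptotic ratio at finite $N$ remains open here, as does the case of tapped delay line inputs, whose vectors are dependent.
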